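# Least quantile regression: the subdifferential method as stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Mazumder warm-start their exact method for Least Quantile of Squares (LQS) regression with a deterministic subdifferential iteration. It works well, although the objective has on the order of $n^p$ local minima. We determine what the iteration computes. For i.i.d. data and fixed $p\ge4$, the joint law of $K$ steps of size $\alpha$, all taken on the same sample, is within total variation distance $O(K^4\log n/(\alpha^2n))$ of stochastic gradient descent on the *population* quantile with fresh randomness at each step. This holds as long as the latter process stays in a region where the data distribution is regular. The dependence on $n$ is optimal up to the logarithm. In a linear model with symmetric unimodal errors and gross outliers, it follows that one run reaches any fixed neighborhood of the true coefficients in a number of steps independent of $n$. Moreover, the average of many runs has error $O_P(n^{-1/2}\log^6n)$, whereas the exact least median of squares estimator converges at rate $n^{-1/3}$. In contrast, the sequential linear optimization heuristic of the same authors stops within $O_P(1/n)$ of its starting point.

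## 1. Introduction

Let $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, be observations to which we fit a linear model, the first entry of each $x_i$ being $1$. For a coefficient vector $\beta$, let $(x_{(q)},y_{(q)})$ be the observation with the $q$th smallest absolute residual. The LQS estimator of Rousseeuw (1984) minimizes
$$f_n(\beta)=|y_{(q)}-x_{(q)}'\beta| .$$
The choice $q\approx n/2$ gives the Least Median of Squares (LMS) estimator. It is highly robust, but it has two drawbacks. For data in general position, $f_n$ has $\binom{n-q+p}{p}$ local minima [Krivulin (1992)]. In addition, the global minimizer converges only at rate $n^{-1/3}$ [Kim and Pollard (1990)].

Bertsimas and Mazumder (2014) minimize $f_n$ by mixed integer optimization, with warm starts from two heuristics. The first solves a sequence of linear optimization problems and has a convergence theorem. The second, their Algorithm 2, is the iteration
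$$\beta\leftarrow\beta+\alpha\,\operatorname{sgn}\big(y_{(q)}-x_{(q)}'\beta\big)\,x_{(q)}, \tag{1.1}$$
with a fixed step size $\alpha$, repeated from many random starting points. It has no guarantee. Yet it is much the better of the two when both start near the least absolute deviation fit. In their Table 1 it ends between $0.2\%$ and $1.5\%$ above the best value found, while the first heuristic ends between $2.8\%$ and $50\%$ above it.

### Related work

Exact minimization of $f_n$ takes about $n^p$ operations in the worst case, under a standard hypothesis [Erickson, Har-Peled and Mount (2006)]. General results on subgradient methods with vanishing steps give stationarity of limit points [Davis et al. (2020)], which does not exclude any of the local minima.

A *single* step of (1.1) is well understood. Its direction is a concomitant of an order statistic [Yang (1977)]. Hong (2009) showed that such a derivative of a sample quantile is an asymptotically unbiased, though inconsistent, estimate of the derivative of the population quantile. These results concern a point chosen independently of the data. From the second step on, the point depends on the whole sample, and changing one observation can alter the entire trajectory.

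The closest work in spirit is by Kong and Tao (2020), who observed that gradient descent with large steps on a rapidly oscillating objective behaves like a stochastic method. Under hypotheses on the oscillation, they show that weak limits of nondegenerate invariant measures of the deterministic map are invariant for a stochastic map. They assume that such measures exist, give no rate for the deterministic dynamics, and leave open whether averaging is effective. Methods that select gradients through a quantile of the losses have been analyzed when new randomness is injected at each step [Lecué, Lerasle and Mathieu (2020); Haddock, Ma and Rebrova (2026)]. Iteration (1.1) injects none.

Cube-root rates can be improved by splitting the sample and averaging [Shi, Lu and Song (2018)], or by replacing minimization with integration [Jun, Pinkse and Wan (2011)]. Root-$n$ robust estimators, such as least trimmed squares, are classical. We therefore claim no new rate for robust regression as such. Our subject is the unmodified iteration (1.1).

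### What this paper is about

We ask what (1.1) computes, given that it does not settle in a local minimum of $f_n$. The answer is that it simulates stochastic gradient descent on the population objective, with the sample serving as the source of randomness.

The accuracy of the simulation matters. An error of order $n^{-1/2}$ in the joint law of two runs would bound the error of an average of runs only by $n^{-1/4}$. We prove that the error in the joint law is of order $1/n$, up to a logarithm.

### Contributions

1. We bound the total variation distance between (1.1) and population stochastic gradient descent, with a lower bound that matches in $n$ up to a logarithm (Theorem 2.1). No regression model is assumed. To our knowledge this is the first result on the law of the trajectory of (1.1).
2. In a contaminated linear model, we show that one run approaches the true coefficients, and that the average of many runs estimates them at a nearly parametric rate (Theorem 4.1).
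3. We show that sequential linear optimization asymptotically does not move (Theorem 5.1).

### Structure of the paper

Section 2 states the comparison theorem and Section 3 proves it. Section 4 derives its statistical consequences. Section 5 treats sequential linear optimization, and Section 6 concludes.

## 2. The subdifferential method and its population counterpart

### 2.1. Setting

The observations $Z_i=(x_i,y_i)$ are i.i.d. with law $P$. We take $n\ge2$ and $q=\lceil\tau n\rceil$ for a fixed $\tau\in(0,1)$. Ties are broken by index, and $\operatorname{sgn}0=1$. We write $v=(v^0,\tilde v)\in\mathbb R\times\mathbb R^d$, where $d=p-1\ge1$, and call $\tilde v$ the slope part of $v$.

Relative to $\beta$, an observation $z=(x,y)$ has a *level* $r_\beta(z)=|y-x'\beta|$ and a *direction* $\operatorname{sgn}(y-x'\beta)x$. Directions lie in $\mathcal U=\{\pm1\}\times\mathbb R^d$, which we equip with Lebesgue measure on each sheet. The observation with direction $u$ and level $t>0$ is
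$$z_\beta(u,t)=u^0\cdot(u,\;u'\beta+t).$$
This change of variables preserves Lebesgue measure, and
$$r_b(z_\beta(u,t))=|t-u'(b-\beta)|. \tag{2.1}$$
The population objective is $F(\beta)=\inf\{t:P(r_\beta\le t)\ge\tau\}$.

**Assumption A.** There are a Borel set $B\subset\mathbb R^p$, a constant $L\ge1$ and a function $\pi(x,y)\ge0$, twice continuously differentiable in $y\in\mathbb R$, with
$$|\partial_y^l\pi(x,y)|\le Le^{-\|\tilde x\|/L},\qquad l=0,1,2,$$
such that for every $\beta\in B$:

1. $F(\beta)>1/L$, and $P$ has density $\pi$ on the band $\{|r_\beta-F(\beta)|\le1/L\}$;
2. the function $g_\beta(t)=\int\pi(z_\beta(u,t))\,du$ satisfies $g_\beta(F(\beta))\ge1/L$.

Outside these bands $P$ is arbitrary. In Sections 2 and 3, $c$ and $C$ denote positive constants depending only on $p,\tau,L$.

The conditional density of the direction given the level is $\kappa_\beta(u,t)=\pi(z_\beta(u,t))/g_\beta(t)$. Put $\psi(u)=e^{-\|\tilde u\|/L}$. There is $c_0\in(0,1/L]$ such that, for $\beta\in B$ and $|t-F(\beta)|\le c_0$,
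$$g_\beta\ge\frac1{2L},\quad|\partial_tg_\beta|\le C,\quad|\partial_t^l\kappa_\beta|\le C\psi\ \ (l\le2),\quad|\partial_t\kappa_\beta|^2\le C\psi\kappa_\beta. \tag{2.2}$$
The last bound holds because a nonnegative function $f$ on the line with $|\ddot f|\le M$ satisfies $\dot f^2\le2Mf$. We also use that, for every interval $I$,
$$\int\psi(u)1\{u'v\in I\}\,du\le C|I|/\|\tilde v\|. \tag{2.3}$$

For $\beta\in B$ set $\kappa_\beta(u)=\kappa_\beta(u,F(\beta))$. For $\beta\notin B$, let $\kappa_\beta$ be the probability density proportional to $\psi$.

### 2.2. The two algorithms

Each algorithm performs $R$ runs of $m$ steps, with a nonrandom step size $\alpha\in(0,1]$. The starting points are drawn from a density $\nu$, independently of each other and of the data.

> **Algorithm SD** (the subdifferential method)
> 1. Draw $\beta^{(0)}$ from $\nu$.
> 2. Apply (1.1) $m$ times to obtain $\beta^{(1)},\dots,\beta^{(m)}$. All steps of all runs use the same sample.

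> **Algorithm SG** (population stochastic gradient descent)
> 1. Draw $\beta^{(0)}$ from $\nu$.
> 2. For $0\le j<m$, draw a new $u$ from $\kappa_{\beta^{(j)}}$ and set $\beta^{(j+1)}=\beta^{(j)}+\alpha u$.

The second name reflects the quantile sensitivity formula $\int u\,\kappa_\beta(u)\,du=-\nabla F(\beta)$ [Hong (2009)]. We verify this formula in Section 4, the only place where it is used.

A *record* $\omega$ is the list of all iterates of all runs. Let $\mathbb A_n$ and $\mathbb S$ be its laws under Algorithms SD and SG. Let $K=Rm$ be the total number of steps, and let $\Omega_B$ be the set of records in which every step starts in $B$.

**Theorem 2.1.** *Suppose that Assumption A holds, $p\ge4$, and $\nu(\beta)\le Le^{-\|\beta\|/L}$.*

*(a) For all $n,R,m$ and $\alpha$,*
$$d_{\rm TV}(\mathbb A_n,\mathbb S)\le\mathbb S(\Omega_B^c)+C\,\frac{K^4\log n}{\alpha^2n}.$$

*(b) Conversely, $d_{\rm TV}(\mathbb A_n,\mathbb S)\ge1-\exp\{-R(R-1)/(4n)\}$.*

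The case of two runs already controls an average of arbitrarily many.

**Corollary 1.** *Under the same hypotheses, let $\Phi$ be a measurable function of one run with $|\Phi|\le1$. Let $\Phi_1,\dots,\Phi_R$ be its values on the runs of Algorithm SD, and let $\mathbb S\Phi$ be its mean under Algorithm SG. Then*
$$E\Big(\frac1R\sum_{j=1}^R\Phi_j-\mathbb S\Phi\Big)^2\le C\Big(\frac1R+\frac{m^4\log n}{\alpha^2n}+\mathbb S(\text{a given run leaves }B)\Big).$$

*Proof.* Expand the square. The diagonal terms contribute at most $4/R$. Each cross term is the expectation of a bounded function of two runs, and it vanishes under Algorithm SG. Apply Theorem 2.1(a) with two runs. ∎

## 3. Analysis of the subdifferential method

We bound the density of each record from below. The idea is to freeze the points that the record visits and evaluate order statistics at these points on a new sample. This reference experiment is not adaptive. We choose its ranks so that it agrees with Algorithm SD to first order.

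We may assume that $K^4\log n/n$ is smaller than a suitable constant, since Theorem 2.1(a) is trivial otherwise. In particular, $n$ is large.

### 3.1. The density of a record

Number the steps of a record $k=1,\dots,K$. Step $k$ goes from $\beta_k$ to $\beta_k^+=\beta_k+\alpha u_k$. A subscript $k$ on $r,z,F,g,\kappa$ refers to the point $\beta_k$. Put
$$\theta=4L\sqrt{\log n/n},\qquad\mathbf F=(F_k)_{k\le K},\qquad\mathcal T=\prod_k[F_k-\theta,F_k+\theta].$$
For $v\in\mathcal U^K$ and $t\in\mathcal T$, define
$$N_k(v,t)=\#\{j\ne k:\ r_k(z_j(v_j,t_j))<t_k\}.$$
For $\ell\in\mathbb Z^K$, let $H(t,\ell)$ be the probability that, for every $k$, a sample of size $n-K$ contains exactly $\ell_k$ observations with $r_k<t_k$.

Condition on the starting points. Consider the event that Algorithm SD selects $K$ distinct observations, with levels $t\in\mathcal T$. Their indices can be chosen in $(n)_K=n!/(n-K)!$ ways. Write the $k$th selected observation as $z_k(u_k,t_k)$. Since $\beta_k$ depends only on earlier directions, this successive change of variables preserves measure. The observation has rank $q$ when exactly $q-1-N_k(u,t)$ unselected observations lie below it; ties have probability zero. Hence, on $\Omega_B$, the law of $u=(u_k)$ dominates the measure with density
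$$D(\omega)=(n)_K\int_{\mathcal T}\prod_kg_k(t_k)\kappa_k(u_k,t_k)\;H\big(t,(q-1)\mathbf 1-N(u,t)\big)\,dt. \tag{3.1}$$
Under Algorithm SG the corresponding density is $\prod_k\kappa_k(u_k)$.

### 3.2. A pointwise lower bound

With $\Delta_{jk}=\|\tilde\beta_j-\tilde\beta_k\|$, define
$$A_k=K+\sum_{j\ne k}\frac1{\Delta_{jk}},\qquad V_k=\frac{\psi(u_k)}{\kappa_k(u_k)},$$
$$J_k=\#\{j\ne k:\ |r_k(z_j(u_j,F_j))-F_k|\le2\theta\}.$$
These quantities detect nearby iterates, unlikely directions, and observations that come close to being selected twice. Set
$$\mathcal E(\omega)=K\theta^2\sum_k(A_k^2+V_k)+\theta\sum_kJ_k\sqrt{A_k}.$$

**Proposition 3.1.** *Under Assumption A there is $c_*>0$ such that, if $\omega\in\Omega_B$ and $\mathcal E(\omega)\le c_*$, then*
$$D(\omega)\ge(1-C\mathcal E(\omega))\prod_k\kappa_k(u_k).$$

*Proof.* The record is fixed throughout.

*Step 1: components of $P$ whose levels affect one count only.* We adapt the extraction of a Bernoulli part used in local limit theory [see Davis and McDonald (1995)]. Let $\eta_k=c_1/A_k$, where $c_1\le c_0$, and define
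$$\mathcal U_k=\{v\in\mathcal U:\ |r_j(z_k(v,F_k))-F_j|>2\eta_k\text{ for all }j\ne k\},$$
$$w_k(v)=1_{\mathcal U_k}(v)\min_{|s-F_k|\le\eta_k}\pi(z_k(v,s)).$$
By (2.1) and (2.3), $\int w_k\ge g_k(F_k)-C\eta_kA_k$. We fix $c_1$ so that this is at least $1/(2L)$.

Put $n_k=n\eta_k/(4L)$. Since $A_k\ge K$ and $K\theta^2A_k^2\le c_*$, a small $c_*$ ensures that
$$\theta\le\eta_k/2,\qquad n_k\ge K^2,\qquad n_k/\log n\text{ is large}. \tag{3.2}$$

Let $\mu_k$ be the image under $z_k$ of the measure $w_k(v)1\{|s-F_k|\le\eta_k\}\,dv\,ds$. Then $\mu_k\le P$, and $\mu_k$ has mass at least $\eta_k/L$. By (2.1), $r_j(z_k(v,s))$ is $1$-Lipschitz in $s$. So for $v\in\mathcal U_k$, $|s-F_k|\le\eta_k$ and $j\ne k$,
$$|r_j(z_k(v,s))-F_j|>\eta_k,\quad\text{and the sign of this difference does not depend on }s. \tag{3.3}$$
Applying (3.3) to whichever of two indices has the larger $\eta$ shows that the $\mu_k$ are mutually singular. Thus $\mu_0=P-\sum_k\mu_k$ is nonnegative. We regard each observation as carrying a label in $\{0,\dots,K\}$ that names its component.

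In a labelled sample, let $M_k$ be the number of observations with label $k\ge1$. Let $I_k(t_k)$ be the number of these with $r_k<t_k$. Let $\mathcal G$ be generated by all labels, the observations with label $0$, and the direction relative to $\beta_k$ of each observation with label $k$.

Given $\mathcal G$, the levels of the observations with label $k$ are independent and uniform on $[F_k-\eta_k,F_k+\eta_k]$. Hence, for $t\in\mathcal T$, the $I_k(t_k)$ are conditionally independent, with
$$I_k(t_k)\sim{\rm Bin}(M_k,\gamma_k),\qquad\gamma_k=\frac{t_k-F_k+\eta_k}{2\eta_k}\in\Big[\frac14,\frac34\Big].$$
By (3.2) and (3.3), the total number of observations with $r_k<t_k$ is $I_k(t_k)$ plus a $\mathcal G$-measurable integer.

*Step 2: the reference experiment.* For $t\in\mathcal T$, let $U=(U_j)$ have independent entries with densities $\kappa_j(\cdot,t_j)$, and put $\bar N(t)=EN(U,t)$. Let $Q_1,\dots,Q_K$ be independent random integers with
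$$EQ_k=q-N_k(u,\mathbf F)+\bar N_k(\mathbf F), \tag{3.4}$$
each taking the value of the floor or the ceiling of its mean. Then $|Q_k-q|\le K$.

Draw an independent labelled sample of size $n$, and let $T_k$ be the $Q_k$th smallest value of $r_k$ in it. We can write $T_k$ as the $W_k$-quantile of $r_k$, where $W_k$ is the $Q_k$th order statistic of $n$ uniform variables. Let $\mathcal A$ be the event that:

- (i) $|W_k-\tau|\le\theta/(2L)$ for all $k$;
- (ii) $M_k\ge2n_k$ and $|I_k(t_k)-M_k\gamma_k|\le\sqrt{M_k\log n}$ for all $k$ and all $t\in\mathcal T$;
- (iii) the $K$ selected observations are distinct.

By (2.2), condition (i) implies $T\in\mathcal T$. The Dvoretzky–Kiefer–Wolfowitz inequality [Massart (1990)] bounds by $2e^{-2Ms^2}$ the probability that an empirical distribution function of $M$ points errs by more than $s$. Together with the Chernoff bound, it shows that (i) or (ii) fails with probability at most $CK/n^2$.

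Suppose that a given observation is selected at both $j$ and $k$, and that $T\in\mathcal T$. Given $Q$ and the other observations, its levels $r_j$ and $r_k$ must lie in two prescribed intervals, contained in the windows that define $\mathcal T$. Their lengths $\Lambda_j,\Lambda_k$ are at most $2L$ times uniform spacings, so $E\Lambda_j\Lambda_k\le C/n^2$ by Cauchy–Schwarz. By (2.1) and (2.3), the conditional probability is at most $C\Lambda_j\Lambda_k/\Delta_{jk}$. Summing over observations and pairs gives
$$\Pr(\mathcal A^c)\le\frac Cn\sum_kA_k\le C\mathcal E. \tag{3.5}$$

On $\mathcal A$, delete the selected observations. By (3.2), the remaining $n-K$ observations satisfy, at $t=T$,
$$M_k\ge n_k,\qquad|I_k(t_k)-M_k\gamma_k|\le3\sqrt{M_k\log n}\qquad\text{for all }k. \tag{3.6}$$
Define $H^*(t,\ell)$ like $H(t,\ell)$, with (3.6) as an additional requirement. The counting that gave (3.1) now gives
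$$E\Big[\prod_k\kappa_k(u_k,T_k);\mathcal A\Big]\le(n)_K\int_{\mathcal T}\prod_kg_k(t_k)\kappa_k(u_k,t_k)\;EH^*\big(t,Q-\mathbf1-N(U,t)\big)\,dt, \tag{3.7}$$
where $U$ and $Q$ are independent.

*Step 3: comparison of the two integrands.* Fix $t\in\mathcal T$, and put
$$\ell=(q-1)\mathbf1-N(u,t),\qquad\xi=Q-q\mathbf1+N(u,t)-N(U,t).$$
The argument of $H^*$ in (3.7) is $\ell+\xi$, and $|\xi_k|\le2K$. By (3.4),
$$E\xi=\{N(u,t)-N(u,\mathbf F)\}-\{\bar N(t)-\bar N(\mathbf F)\}.$$
The $k$th entry of the first difference is at most $J_k$ in absolute value. For the second we use (2.1)–(2.3). This yields
$$|E\xi_k|\le J_k+C\theta A_k. \tag{3.8}$$

Let $b_k$ be the ${\rm Bin}(M_k,\gamma_k)$ mass function for the sample of size $n-K$. By Step 1, there are $\mathcal G$-measurable integers $i_k$ with $H(t,\ell)=E\prod_kb_k(i_k)$. For each value of $\xi$, since $2K\le2\sqrt{n_k}$,
$$H^*(t,\ell+\xi)\le E\Big[1_{\mathcal H}\prod_kb_k(i_k+\xi_k)\Big].$$
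Here $\mathcal H\in\mathcal G$ is the event that $M_k\ge n_k$ and $|i_k-M_k\gamma_k|\le5\sqrt{M_k\log n}$ for all $k$.

On $\mathcal H$ we have $0<i_k<M_k$, and
$$a_k:=\log\frac{b_k(i_k+1)}{b_k(i_k)}=\log\frac{(M_k-i_k)\gamma_k}{(i_k+1)(1-\gamma_k)}$$
satisfies $|a_k|\le C\sqrt{\log n/M_k}\le C\theta\sqrt{A_k}$. The binomial mass function is log-concave, so $b_k(i_k+j)\le b_k(i_k)e^{a_kj}$ for every integer $j$.

For fixed $a$, the variable $a'\xi$ is a constant plus $2K$ independent terms, one for each $Q_k$ and one for each $U_j$. Each term has range at most $\|a\|_1$. Hoeffding's lemma, (3.8) and $A_k\ge K$ give
$$\log Ee^{a'\xi}\le a'E\xi+\frac K4\|a\|_1^2\le C\theta\sum_kJ_k\sqrt{A_k}+C\theta^2\sum_k\big(A_k^{3/2}+K^2A_k\big)\le C\mathcal E.$$
Thus $EH^*(t,\ell+\xi)\le e^{C\mathcal E}H(t,\ell)$. Comparing (3.7) with (3.1), we obtain
$$D(\omega)\ge e^{-C\mathcal E}\,E\Big[\prod_k\kappa_k(u_k,T_k);\mathcal A\Big]. \tag{3.9}$$

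*Step 4: from sample quantiles to population quantiles.* By (2.2), $V_k\ge c$, and on $\mathcal A$
$$\frac{\kappa_k(u_k,T_k)}{\kappa_k(u_k)}=1+\lambda_k(T_k-F_k)+O(\theta^2V_k),$$
with nonrandom $|\lambda_k|\le C\sqrt{V_k}$. Since $\theta^2V_k\le c_*$, we may take logarithms. Using $e^s\ge1+s$, we find
$$\prod_k\frac{\kappa_k(u_k,T_k)}{\kappa_k(u_k)}\ge1+\sum_k\lambda_k(T_k-F_k)-C\theta^2\sum_kV_k. \tag{3.10}$$
On $\mathcal A$ we have $T_k-F_k=(W_k-\tau)/g_k(F_k)+O(\theta^2)$. Also $|EW_k-\tau|\le(K+1)/n$, and (i) fails with probability at most $CK/n^2$. Therefore
$$|E[T_k-F_k;\mathcal A]|\le CK\theta^2+C\theta\Pr(\mathcal A^c).$$
Finally, $\theta\sum_k\sqrt{V_k}\le\sqrt{\mathcal E}\le1$. By (3.5), the integral of the right side of (3.10) over $\mathcal A$ is at least $1-C\mathcal E$. With (3.9), this proves the proposition. ∎

### 3.3. The mean of the error term

The terms $J_k$ need care, because $\beta_k$ may depend on $u_j$. Two lemmas handle this dependence.

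**Lemma 3.2.** *Let $\Phi\ge0$ be a function of at most four iterates of the record. Suppose that its mean is at most $M$ whenever their first coordinates are fixed and their slope parts are independent and uniform on arbitrary cubes of side $\alpha$. Then $\mathbb S\Phi\le CM$.*

*Proof.* The density of $\mathbb S$ is a product of factors $\nu$ and $\kappa$, at most eight of which involve the chosen iterates. Replace these factors by their bounds $Le^{-\|\beta\|/L}$ and $C\psi(u)$. Integrating each run from its end shows that the resulting measure has mass at most $C$.

Parametrize records by the starting points, the signs $u_k^0$, and the slope parts of the other iterates. The Jacobian is constant. Fix all variables except the chosen slope parts. Then the new density varies by a bounded factor on any product of cubes of side $\alpha$. Summing over a partition into such products proves the claim. ∎

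The next lemma derives a sublevel set bound from an oscillatory integral, a standard device [see Carbery, Christ and Wright (1999)]. It lets us avoid any smoothness assumption on $F$.

**Lemma 3.3.** *Let $d\ge3$ and $\Psi(v,w)=f(v)+g(w)+\lambda v'w$, where $f,g$ are measurable and $|\lambda|\ge1$. For unit cubes $D_1,D_2\subset\mathbb R^d$, any $w_0\in\mathbb R^d$ and any $\epsilon>0$,*
$$\iint_{D_1\times D_2}1\{|\Psi|\le\epsilon\}\big(1+\|w-w_0\|^{-1/2}+\|w-v\|^{-1/2}\big)\,dv\,dw\le C\epsilon.$$

*Proof.* On a product of two cubes of side $s\le1$, the Cauchy–Schwarz inequality and Plancherel's theorem give
$$\Big|\iint e^{i\zeta\Psi}\Big|\le\min\big\{s^{2d},\ (2\pi/|\zeta|)^{d/2}s^d\big\}.$$
Since $d\ge3$, the integral of the right side over $\zeta\in\mathbb R$ is at most $Cs^{2d-2}$. By Fourier inversion, $\{|\Psi|\le\epsilon\}$ has measure at most $C\epsilon s^{2d-2}$ in that product.

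Within $D_1\times D_2$, each of the sets $\{\|w-w_0\|\le s\}$ and $\{\|w-v\|\le s\}$ is covered by $Cs^{-d}$ such products. Each therefore meets $\{|\Psi|\le\epsilon\}$ in measure at most $C\epsilon s^{d-2}\le C\epsilon s$. Sum over dyadic $s$. ∎

**Proof of Theorem 2.1.** *Part (a).* Proposition 3.1 gives
$$d_{\rm TV}(\mathbb A_n,\mathbb S)\le\mathbb S(\Omega_B^c)+C\,\mathbb S\min(1,\mathcal E). \tag{3.11}$$
Conditioning on $\beta_k$ shows that $\mathbb SV_k\le\int\psi\le C$. Since $d\ge3$, Lemma 3.2 gives $\mathbb S\Delta_{jk}^{-2}\le C\alpha^{-2}$, and hence $\mathbb SA_k^2\le CK^2\alpha^{-2}$.

By (2.1), an index $j$ contributes to $J_k$ only if $|\Psi_\pm|\le2\theta/\alpha$ for one of the two signs, where
$$\Psi_\pm=\alpha^{-1}\{F(\beta_j)\pm F(\beta_k)\}-\alpha^{-2}(\beta_j^+-\beta_j)'(\beta_k-\beta_j).$$
Take any $l\ne k$. Regard $v=\tilde\beta_j/\alpha$ and $w=\tilde\beta_k/\alpha$ as variables, holding the first coordinates and all other iterates fixed. Then $\Psi_\pm$ has the form required in Lemma 3.3, with $\lambda=2$ if $\beta_k$ is the iterate $\beta_j^+$ and $\lambda=1$ otherwise. Moreover, $\Delta_{kl}/\alpha$ is either $\|w-v\|$ or $\|w-w_0\|$ for a fixed $w_0$. Lemmas 3.2 and 3.3 give
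$$\mathbb S\big[1\{|\Psi_\pm|\le2\theta/\alpha\}\,(1+\Delta_{kl}^{-1/2})\big]\le C\theta\alpha^{-3/2}.$$
As $\sqrt{A_k}\le\sqrt K+\sum_{l\ne k}\Delta_{kl}^{-1/2}$, we get $\mathbb S[J_k\sqrt{A_k}]\le CK^2\theta\alpha^{-3/2}$. Altogether $\mathbb S\mathcal E\le CK^4\theta^2\alpha^{-2}$, and (3.11) proves (a).

*Part (b).* Given the data, the first directions of the $R$ runs of Algorithm SD are i.i.d. on the at most $2n$ values $\pm x_i$. The probability that they are distinct is largest for the uniform law on $2n$ values, so it is at most $\exp\{-R(R-1)/(4n)\}$. Under Algorithm SG they are distinct almost surely. ∎

**Remark 1.** Inequality (3.11) uses neither $p\ge4$ nor the bound on $\nu$. For fixed $K$ and $\alpha$, $\mathcal E\to0$ almost surely as $n\to\infty$. Hence $\limsup_nd_{\rm TV}(\mathbb A_n,\mathbb S)\le\mathbb S(\Omega_B^c)$ for every $p\ge2$. The same holds for one run from a fixed starting point.

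## 4. Statistical properties of the iterates

**Assumption B.** We have $P=\pi_0P_0+(1-\pi_0)P_1$ with $\tau<\pi_0\le1$, and $B$ is the closed ball of radius $\rho$ about $\beta^*$. Furthermore:

1. Under $P_0$, $\tilde x$ has a continuous density $\phi_x(\tilde x)\le Le^{-\|\tilde x\|/L}$.
2. Under $P_0$, the error $y-x'\beta^*$ is independent of $x$. Its density $\phi$ is even, has two bounded continuous derivatives, and satisfies $\dot\phi<0$ on $(0,\infty)$.
3. For $\beta\in B$, $P_1\{r_\beta\le F_0(\beta)+1/L\}=0$, where $F_0(\beta)$ is the $(\tau/\pi_0)$-quantile of $r_\beta$ under $P_0$.

This covers Gaussian designs with Gaussian or Cauchy errors. The contamination may affect both covariates and responses, provided it is outlying for every fit in $B$. Without contamination, $\rho$ is arbitrary.

We take $\nu$ uniform on an axis-parallel box that lies within distance $\rho/2$ of $\beta^*$ and has edges of length at least $1/L$. The box need not contain $\beta^*$. Let $\Pi$ be the projection onto a fixed bounded box containing $B$. Instead of keeping the best run of Algorithm SD, we average the final iterates:
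$$\bar\beta=\frac1R\sum_{\text{runs}}\Pi\beta^{(m)}.$$
Constants may now depend on the model and on $\Pi$, but not on $n,R,m,\alpha$.

**Theorem 4.1.** *Suppose that Assumption B holds and $p\ge4$.*

*(a) For each $\delta>0$ there are $c,C$ such that, for $\alpha\le c$ and $m\ge C/\alpha$, one run of Algorithm SD satisfies*
$$\Pr\big(\|\beta^{(m)}-\beta^*\|>\delta\big)\le Cme^{-c/\alpha}+C\frac{m^4\log n}{\alpha^2n}.$$

*(b) Suppose also that the edge of the starting box in the intercept direction is an integer multiple of $2\alpha$. Then, for $\alpha\le c$,*
$$E\|\bar\beta-\beta^*\|^2\le C\Big(\frac1R+\frac{m^4\log n}{\alpha^2n}+me^{-c/\alpha}+e^{-c\alpha m/\log(1/\alpha)}\Big).$$
*In particular, the choices $R=n$, $\alpha\asymp(\log n)^{-1.1}$ and $m\asymp(\log n)^{2.2}$ give*
$$E\|\bar\beta-\beta^*\|^2=O(n^{-1}\log^{12}n).$$

For $\tau=1/2$ and $\pi_0=1$, the error of the exact LMS estimator, multiplied by $n^{1/3}$, has a nondegenerate limit law [Kim and Pollard (1990)]. So the average of the heuristic's runs is asymptotically more accurate than the optimum that the heuristic is meant to approximate.

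### 4.1. The population objective

We use the coordinate $h=\beta-\beta^*$. The function $G(h,t)=P_0(r_\beta\le t)$ is twice continuously differentiable for $t>0$, with
$$\partial_tG=E_0[\phi(t+x'h)+\phi(t-x'h)]>0,\qquad\nabla_hG=E_0[x\{\phi(t+x'h)-\phi(t-x'h)\}].$$
On $B$ we have $F=F_0$. By compactness, Assumption A and the bound on $\nu$ hold with a larger $L$ and with $\pi=\pi_0\phi_x(\tilde x)\phi(y-x'\beta^*)$. Moreover, on $B$,
$$\kappa_h(u)=\frac{\phi_x(u^0\tilde u)\,\phi(F(h)+u'h)}{\partial_tG(h,F(h))},\qquad\int u\,\kappa_h(u)\,du=\frac{\nabla_hG}{\partial_tG}=-\nabla F(h). \tag{4.1}$$
We also have $F(-h)=F(h)$ on $B$, and $\kappa_{-h}(-u)=\kappa_h(u)$ for all $h$.

For $t>0$ and $s\ne0$, $s\{\phi(t-s)-\phi(t+s)\}>0$. Hence $h'\nabla F(h)>0$ for $h\ne0$. The Hessian
$$\nabla^2F(0)=-(\dot\phi/\phi)(F(0))\,E_0[xx']$$
is positive definite. Therefore $F$ is strongly convex near $0$, and
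$$h'\nabla F(h)\ge c\|h\|^2\qquad\text{for }\|h\|\le\rho. \tag{4.2}$$

### 4.2. Convergence analysis of Algorithm SG

Let $h_k=\beta^{(k)}-\beta^*$ along one run of Algorithm SG. We use standard drift and coupling arguments.

**Lemma 4.2.** *For $0<\delta\le\rho/2$ there are $c,C$ such that, if $\alpha\le c$, the following holds outside an event of probability $Cme^{-c/\alpha}$: $\|h_k\|\le\rho$ for all $k\le m$, and $\|h_k\|\le\delta$ for $C/\alpha\le k\le m$.*

*Proof.* Let $\chi(h)=\sqrt{1+\|h\|^2}$. For $\|h\|\le\rho$ and $u\sim\kappa_h$, put $X=\{\chi(h+\alpha u)-\chi(h)\}/\alpha$. Then $|X|\le\|u\|$, and $EX\le-c\|h\|^2+C\alpha$ by (4.1) and (4.2). For small $a>0$ we have $Ee^{aX}\le1+aEX+Ca^2$. Fix $a$ small in terms of $\delta$. For small $\alpha$, $Ee^{aX}$ is then at most $2$, and it is at most $1-c$ when $\|h\|\ge\delta/2$.

Let $W(s)=\exp(a\sqrt{1+s^2}/\alpha)$, and let $\sigma$ be the first time at which $\|h_k\|>\rho$. By induction,
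$$E[W(\|h_k\|);\sigma\ge k]\le(1-c)^kW(\rho/2)+CW(\delta/2).$$
Markov's inequality gives $\Pr(\sigma=k)\le CW(\rho/2)/W(\rho)$. For $k\ge C/\alpha$, it also gives $\Pr(\|h_k\|>\delta,\sigma\ge k)\le CW(\delta/2)/W(\delta)$. Both ratios are at most $e^{-c/\alpha}$. Sum over $k$. ∎

**Lemma 4.3.** *Under the hypotheses of Theorem 4.1(b),*
$$\big\|E[h_m;\|h_m\|\le\rho]\big\|\le Cme^{-c/\alpha}+Ce^{-c\alpha m/\log(1/\alpha)}.$$

*Proof.* Let $\check h_k$ be the same chain started from the law of $-h_0$. By symmetry, $\check h_m$ has the law of $-h_m$. So the left side is at most $\rho\Pr(h_m\ne\check h_m)$ for any coupling of the two chains.

The first coordinates of $h_0$ and $\check h_0$ are both uniform modulo $2\alpha$. Couple them so that they differ by an element of $2\alpha\mathbb Z$. Every step preserves this property. Choose $\delta\le\rho/2$ so that $F$ is strongly convex on $B_\delta=\{\|h\|\le\delta\}$. Run the chains independently until the time $\lceil C/\alpha\rceil$ of Lemma 4.2. Then proceed in rounds of two phases, keeping the chains together once they have met.

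In the first phase, couple the directions $u,\check u$ maximally at each step. By (4.1), $\|\nabla_h\kappa_h(u)\|\le C\|u\|\psi(u)$. For $h,\check h\in B_\delta$ and $v=h-\check h$, it follows that
$$E\|u-\check u\|^2\le2\int\|u\|^2|\kappa_h-\kappa_{\check h}|\,du\le C\|v\|.$$
Strong convexity then gives
$$E\|v+\alpha(u-\check u)\|^2\le(1-2c\alpha)\|v\|^2+C\alpha^2\|v\|\le(1-c\alpha)\|v\|^2+C\alpha^3.$$
Let this phase last $\lceil C\alpha^{-1}\log(1/\alpha)\rceil$ steps. With conditional probability at least $1/2$, either a chain is outside $B_\delta$ at some time in the phase, or the chains end within distance $C_1\alpha$ of each other, for a constant $C_1$.

For the second phase, take a ball $D$, centered at $\tilde x_0$, on which $\phi_x$ is bounded below. For $\|h\|\le\rho$, $\kappa_h$ dominates a constant multiple of the uniform law on $\pm(\{1\}\times D)$. A sum of $k$ independent draws from that law has the form
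$$S_k=X_k(1,\tilde x_0)+(0,Y_k),$$
where $X_k$ is a simple random walk and $Y_k$ is an independent walk with steps uniform on a centered ball. By the local limit theorems for these walks, there is a fixed $k$ such that $d_{\rm TV}(S_k,S_k+w)\le1/2$ for all $w\in2\mathbb Z\times\mathbb R^d$ with $\|w\|\le C_1$.

For small $\alpha$, $k$ such steps from $B_\delta$ stay in the ball of radius $\rho$. So if the first phase ended in $B_\delta$ at distance at most $C_1\alpha$, a maximal coupling of the $k$-step laws makes the chains meet with probability at least $c$.

Thus, in each round, with conditional probability at least $c$, the chains meet or one of them is outside $B_\delta$. At least $c\alpha m/\log(1/\alpha)-C$ rounds are completed by time $m$. Lemma 4.2 bounds the probability that the second outcome ever occurs. ∎

**Proof of Theorem 4.1.** *Part (a).* Combine Lemma 4.2 with Theorem 2.1(a) for one run.

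*Part (b).* By Lemmas 4.2 and 4.3, the mean of $\Pi\beta^{(m)}$ under Algorithm SG is within $Cme^{-c/\alpha}+Ce^{-c\alpha m/\log(1/\alpha)}$ of $\beta^*$. This distance is bounded, so its square obeys the same estimate. Now apply Corollary 1 to each coordinate of $\Pi\beta^{(m)}$, using Lemma 4.2 for the exit probability. For the stated choices, $m^4\alpha^{-2}\log n\asymp\log^{12}n$, and both exponential terms decay faster than any power of $n$. ∎

## 5. Sequential linear optimization

We now consider Algorithm 1 of Bertsimas and Mazumder (2014). At the current point $\beta_1$, let $O$ index the $n-q$ largest absolute residuals, and let $s_i$ be the sign of the $i$th residual. After eliminating slack variables, their linear optimization problem chooses the next point $\beta_2$ by minimizing, over $(\beta,t)$,
$$\Gamma(\beta,t)=(n-q+1)t+\sum_{i=1}^n(|y_i-x_i'\beta|-t)_+-\sum_{i\in O}s_i(y_i-x_i'\beta).$$
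The algorithm exits when the relative decrease of $f_n$ is at most a tolerance Tol.

**Theorem 5.1.** *Under Assumption B, let $\beta_1$ be a fixed interior point of $B$. Then $\|\beta_2-\beta_1\|=O_P(1/n)$. For fixed ${\rm Tol}>0$, the algorithm exits after its first iteration with probability tending to one.*

*Proof.* Let $t_1=f_n(\beta_1)$, so that $\Gamma(\beta_1,t_1)=t_1$. Put $D_i=r_{\beta_1}(Z_i)-t_1$ and $u_i=s_ix_i$. For a unit vector $(b,a)\in\mathbb R^p\times\mathbb R$ and $M>0$, set $(\beta,t)=(\beta_1,t_1)+(M/n)(b,a)$.

Using $|y_i-x_i'\beta|\ge s_i(y_i-x_i'\beta)$, we obtain
$$\frac nM\{\Gamma(\beta,t)-t_1\}\ge a+\sum_{i\in O}\Big(a+u_i'b-\frac{nD_i}M\Big)_++\sum_{i\notin O}\Big(\frac{nD_i}M-a-u_i'b\Big)_+.$$
Let $I_+$ and $I_-$ index the $l$ observations ranked just above and just below $q$. Dropping the other terms, the right side is at least
$$-1+\sum_{i\in I_+}(a+u_i'b)_++\sum_{i\in I_-}(-a-u_i'b)_+-\frac nM\sum_{i\in I_+\cup I_-}|D_i|. \tag{5.1}$$

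Fix $l$. By (2.2), $nD_i=O_P(1)$ for $i\in I_+\cup I_-$. Given the levels, the directions are independent, so these $2l$ directions converge in law to independent draws from $\kappa_{\beta_1}$.

For such draws, the first two sums in (5.1), added and divided by $l$, converge as $l\to\infty$ to $\int|a+u'b|\,\kappa_{\beta_1}(u)\,du$, uniformly on the unit sphere. This limit is bounded away from zero, because $\kappa_{\beta_1}$ is a density that charges both sheets of $\mathcal U$.

Choose first $l$ and then $M$ large. For large $n$, (5.1) is then positive on the whole sphere with probability as close to one as we wish. By convexity, every minimizer of $\Gamma$ lies within $M/n$ of $(\beta_1,t_1)$.

Finally, slabs form a Vapnik–Chervonenkis class, so (2.2) implies that $f_n\to F$ uniformly on $B$ in probability. Both $f_n(\beta_1)$ and $f_n(\beta_2)$ therefore tend to $F(\beta_1)>0$, and the exit condition is met. ∎

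## 6. Conclusions

We have described the large-sample behavior of the two continuous heuristics for LQS regression.

1. The subdifferential method reproduces stochastic gradient descent on the population quantile, with an error of order $1/n$ up to a logarithm. This explains why the local minima of the sample objective do not obstruct it.
2. In the symmetric linear model, the average of its runs is nearly root-$n$ consistent. For LMS this improves on the rate of the global optimum.
3. Sequential linear optimization with a fixed tolerance moves a fixed starting point by only $O_P(1/n)$.

Our results are asymptotic in $n$ for fixed $p$, and we report no experiments. They use a nonrandom step size, whereas Bertsimas and Mazumder use $1/\max_i\|x_i\|$. Three questions remain open: the correct power of $K$ in Theorem 2.1, which lies between $2$ and $4$; the rate for $p\le3$; and whether the logarithms in Theorem 4.1(b) can be removed.
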